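# Quasi-additive Minimal Multigraphs with No Limit Law in Dimensions $d\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

The power-weighted length of a continuous quasi-additive minimal graph on $n$ random points in $[0,1]^d$ yields a consistent estimator of Rényi entropy. Hero, Costa and Ma bounded the moments of the error and raised the problem of a general weak convergence theory. We show that their hypotheses cannot give one when $d\ge3$, the edge exponent $\gamma\in[1,d-1)$ is rational, and parallel edges of bounded multiplicity are allowed. We construct families of connected spanning multigraphs whose minimal weights are continuous quasi-additive and satisfy the add-one and pointwise closeness bounds. On i.i.d. uniform points their relative fluctuations have exact order $n^{-1/2}$. For one family the limit law is that of the minimum of two jointly Gaussian variables, and it is not normal. For a second family no centering and scaling give a nondegenerate limit. Finally, for any sequence tending to zero, there is a family which is asymptotically normal but whose distance from the normal law exceeds that sequence infinitely often.

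**Keywords:** continuous quasi-additive functionals, minimal graphs, central limit theorem, entropy estimation, random field Ising model.

## 1 Introduction

Let $L_\gamma$ be the sum of the $\gamma$-th powers of the edge lengths of a minimal graph on $n$ i.i.d. points with density $f$ on $[0,1]^d$, and let $\alpha=(d-\gamma)/d$. For the minimal spanning tree (MST), the $k$-nearest neighbor graph ($k$-NNG), the traveling salesman tour and many other graphs, $L_\gamma/n^\alpha$ converges almost surely to a constant multiple of $\int f^\alpha$. Its logarithm therefore estimates the Rényi entropy

$$H_\alpha(f)=\frac1{1-\alpha}\log\int f^\alpha(x)\,dx .$$

Redmond and Yukich derived this limit from a short list of properties called continuous quasi-additivity [2, 3]. Hero, Costa and Ma [1] added an add-one bound and obtained almost sure and $\mathcal L_\kappa$ rates for Hölder densities. These rates were extended in [4, 5]. The report [1] ends by proposing general weak convergence results for such graphs, with a view to hypothesis testing.

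Weak limits are known in many cases. Central limit theorems hold for nearest neighbor statistics [6], for the MST [7], with a rate [10], and for stabilizing functionals [8, 9]. In the plane, Su [11] has recently given a general criterion which covers tours and matchings. Non-normal limits are known for directed graphs whose admissible edges depend on the coordinates of the points [12, 13]. In [12] they come from long edges near the boundary when $\gamma\ge d/2$. We know of no earlier non-normal example among quasi-additive minimal graphs on uniform samples.

Here we show that the moment bounds of [1] cannot be improved to a limit law under the same hypotheses. Let $d\ge3$ and let $\gamma\in[1,d-1)$ be rational; ordinary length, $\gamma=1$, is included. We construct minimal multigraphs of bounded edge multiplicity which satisfy every condition that [1] places on the functional. Corollary 1 shows that, on uniform samples, such a graph can have a non-normal limit, no limit law at all, or a normal limit approached arbitrarily slowly.

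The idea is that two different graphs can estimate the same entropy with almost exactly the same bias. The smaller of their weights is then asymptotically the minimum of two Gaussians. The larger one inherits subadditivity, so examples are easy to find if the functional need not be a minimum over graphs. The smaller one need not be subadditive, because different regions prefer different graphs. We therefore let the optimizer divide the points arbitrarily between the two kinds of graph, which restores quasi-additivity. The main work is a lower bound, simultaneous over all $2^n$ divisions, showing that this freedom gains almost nothing.

This is the Imry–Ma mechanism for order in the random field Ising model [14], made rigorous for ground states by Imbrie [16]. Our multiscale estimate is in the spirit of Fisher, Fröhlich and Spencer [15]. That two competing pure states contribute a term of order $\sqrt n$ is argued in [17]; a central limit theorem under plus or minus boundary conditions is proved in [18]. Our field is dependent and has no sign symmetry, and we use no theorem about the Ising model. Cancelling bias by weighting neighbor ranks is borrowed from entropy estimation [19, 20].

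Section 2 defines the graphs and verifies the hypotheses of [1]. Section 3 treats the two pure graphs, and Section 4 proves the lower bound for mixtures. Section 5 derives the limit laws. Three auxiliary lemmas are proved in Appendix A.

## 2 Minimal Graphs with Two Vertex Types

Throughout, $d\ge3$ and $\gamma\in[1,d-1)$ is rational. We write $|F|$ for the cardinality of a finite set and $\mathcal U_n$ for $n$ i.i.d. uniform points in $[0,1]^d$. Positive constants $c,C$ may change from line to line.

For each $n$, let $\mathcal E_n$ be a finite nonempty set of multigraphs on $n$ vertices, invariant under relabelling. The associated minimal graph functional is

$$L_\gamma(F)=\min_{G\in\mathcal E_{|F|}}\sum_{e\in G}|e|^\gamma , \tag{1}$$

where the vertices are placed at the points of $F$. Parallel edges are counted separately, as they are for mutual neighbors in the $k$-NNG functional.

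### 2.1 Continuous Quasi-additive Functionals

Let $Q_1,\dots,Q_{m^d}$ be the uniform partition of $[0,1]^d$, and let $q_i$ be the lowest corner of $Q_i$. For a functional of the form (1), the conditions used in [1] read as follows. All point sets are finite subsets of $[0,1]^d$.

- *Null condition and subadditivity:* $L_\gamma(\emptyset)=0$ and
$$L_\gamma(F)\le\sum_iL_\gamma(F\cap Q_i)+Cm^{d-\gamma}. \tag{2}$$
- *Continuity:*
$$|L_\gamma(F\cup F')-L_\gamma(F)|\le C|F'|^\alpha . \tag{3}$$
- *Existence of a dual:* some $L_\gamma^*\le L_\gamma+1$ satisfies the null condition, continuity, and
$$L^*_\gamma(F)\ge m^{-\gamma}\sum_iL^*_\gamma\big(m(F\cap Q_i-q_i)\big)-Cm^{d-\gamma}, \tag{4}$$
$$|EL_\gamma(\mathcal U_n)-EL^*_\gamma(\mathcal U_n)|\le Cn^{(d-1-\gamma)/d}. \tag{5}$$
- *Add-one bound:*
$$|EL_\gamma(\mathcal U_{n+1})-EL_\gamma(\mathcal U_n)|\le Cn^{-\gamma/d}. \tag{6}$$
- *Pointwise closeness:*
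$$|L_\gamma(F)-L_\gamma^*(F)|\le C|F|^{(d-1-\gamma)/(d-1)}. \tag{7}$$

The first three items define a *continuous quasi-additive* functional.

### 2.2 The Construction

Choose a positive integer $c_0$ so that the following polynomial has integer coefficients, and expand it in rising factorials:

$$q(s)=c_0\prod_{i=0}^d(ds-\gamma-i)=\sum_{j=0}^{d+1}b_j\,\frac{s(s+1)\cdots(s+j-1)}{j!}. \tag{8}$$

The $b_j$ are integers. Put $b_j=0$ for $j>d+1$, and $a_j=b_{j-1}-b_j$ for $j\ge1$. Then $a_{d+2}\ne0$, and $a_j=0$ for $j>d+2$.

Let $k\ge d+2$ and $M\ge2\max_j|a_j|$ be integers, to be fixed in Section 4. Set

$$w_j^\pm=M(k+1-j)\pm a_j,\qquad 1\le j\le k .$$

For each sign these integers are nonincreasing in $j$ and at least $M/2$.

Call $\varphi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing, with $\varphi(u)\le u^{2/3}$. Put $p(N)=\lceil\varphi(N)\rceil$. Then $p(0)=0$, $p$ is subadditive, and its increments are $0$ or $1$. The basic example is $\varphi\equiv0$.

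A graph of our family is obtained by splitting $F$ into classes $F^+$ and $F^-$, either of which may be empty, and taking all of the following edges.

1. Take $M$ copies of a spanning tree of $F$ which has at most one edge between the classes.
2. For each $x\in F^\pm$, choose distinct points $y_1,\dots,y_k\ne x$ of its own class, and join $x$ to $y_j$ by $w_j^\pm$ edges.
3. Mark $p(|F^-|)$ points of $F^-$. Join each marked point to its $y_1$ and to its $y_2$ by one further edge each.

Steps 2 and 3 are omitted for a class with at most $k$ points. These graphs are connected and have bounded edge multiplicity. From now on $L_\gamma$ is the functional (1) of this family.

Let $T(S)$ be the power-weighted MST length of $S$, and let $r_j(x,S)$ be the distance from $x$ to the $j$-th nearest point of $S\setminus\{x\}$. Define

$$G_\pm(S)=M\,T(S)+\sum_{x\in S}\sum_{j\le k}w_j^\pm\,r_j(x,S)^\gamma .$$

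Let $\Phi_i(S)$ be the sum of the $i$ smallest values of $r_1(x,S)^\gamma+r_2(x,S)^\gamma$, $x\in S$. When $|S|\le k$, the double sum and $\Phi_i(S)$ are taken to be zero.

Since the multiplicities are nonincreasing, the best choice of $y_j$ is the $j$-th nearest point of the class. Hence $L_\gamma(F)$ is the minimum over splittings of

$$W=G_+(F^+)+G_-(F^-)+\Phi_{p(|F^-|)}(F^-)+M\operatorname{dist}(F^+,F^-)^\gamma . \tag{9}$$

The last term is zero if a class is empty.

### 2.3 Verification of the Conditions

**Proposition 1** *For all $k,M$ as above and every admissible $\varphi$, the functional $L_\gamma$ is continuous quasi-additive and satisfies (6) and (7).*

*Proof:* The $t$-graph of $S$ joins points at distance at most $t$. Let $\deg_t(x)$ denote degree in this graph, $K_t(S)$ the number of its components, and $N_{j,t}(S)$ the number of points with $\deg_t(x)<j$. Let $A_t(S)$ be the set of $x\in S$ having two other points $y,z\in S$ with $|x-y|^\gamma+|x-z|^\gamma\le t^\gamma$.

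Write $dt^\gamma=\gamma t^{\gamma-1}dt$. Counting the terms larger than $t^\gamma$ gives, for $|S|>k$,

$$T=\int_0^\infty(K_t-1)\,dt^\gamma,\qquad \sum_xr_j^\gamma=\int_0^\infty N_{j,t}\,dt^\gamma,\qquad \Phi_i=\int_0^\infty(i-|A_t|)_+\,dt^\gamma . \tag{10}$$

The first identity is the familiar consequence of Kruskal's algorithm; see [21]. Put

$$g_t^+=MK_t+\sum_jw_j^+N_{j,t},\qquad g_t^-=MK_t+\sum_jw_j^-N_{j,t}+(p(|S|)-|A_t|)_+ .$$

For every splitting of a set contained in a cube of side $\ell$,

$$W=\int_0^{2\sqrt d\,\ell}\big[g_t^+(F^+)+g_t^-(F^-)\big]\,dt^\gamma+O(\ell^\gamma). \tag{11}$$

A region of diameter at most $t/2$ meets at most one component. It contains at most $k+1$ points which have degree at most $k$ or lie outside $A_t$. Cover the unit cube, or a ball of radius $t$, by such regions. For $t\le2\sqrt d$ this gives

$$0\le g_t^\pm(S)\le C\min\{|S|,t^{-d}\},\qquad |g_t^\pm(S\cup\{x\})-g_t^\pm(S)|\le C. \tag{12}$$

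Note that $\int_0^\infty\min\{N,t^{-d}\}\,dt^\gamma=CN^\alpha$. The same covering therefore bounds $T(S)$ and $\sum_xr_j(x,S)^\gamma$, for $j\le k+1$ and $j<|S|$, by $C|S|^\alpha$.

*Continuity.* Restrict a splitting of $F\cup F'$ to $F$, or extend one of $F$ arbitrarily. By (12) the integrand in (11) changes by at most $C\min\{|F'|,t^{-d}\}$. This gives (3). The null condition is clear.

*Subadditivity.* Each $g_t^\pm$ is subadditive over disjoint unions. Combine optimal splittings of the sets $F\cap Q_i$. In (11), the range $t\le2\sqrt d/m$ contributes at most $\sum_i[L_\gamma(F\cap Q_i)+Cm^{-\gamma}]$. By (12), the remaining range contributes at most $Cm^{d-\gamma}$.

*The dual.* Let $K_t^\circ$ and $N_{j,t}^\circ$ count only those components and points whose distance from the boundary of the cube exceeds $t$. Set

$$L^\circ(F)=\min_{F^+,F^-}\sum_\pm\int_0^\infty\Big[MK_t^\circ(F^\pm)+\sum_jw_j^\pm N^\circ_{j,t}(F^\pm)\Big]dt^\gamma .$$

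Anything counted in a subcube is counted in the whole cube, so $L^\circ$ satisfies (4) with no error term. The new counts obey (12), so $L^\circ$ is continuous. By (11), $L^\circ\le L_\gamma+C'$ for a constant $C'$. Thus $L_\gamma^*=(L^\circ-C')_+$ is at most $L_\gamma$ and satisfies the null condition, (3) and (4).

For $S\subset F$ with $|S|>k$,

$$\Phi_{p(|S|)}(S)\le C\,\frac{p(|S|)}{|S|}\,|S|^\alpha\le C|F|^{(d-1-\gamma)/d},$$

because $2/3\le(d-1)/d$. Let $\nu_t$ be the number of points of $F$ within $t$ of the boundary. Covering the boundary layer shows that $K_t-K_t^\circ$ and $N_{j,t}-N_{j,t}^\circ$ are at most $C\min\{\nu_t,t^{1-d}\}$. Evaluating $W$ at a splitting optimal for $L^\circ$ gives

$$0\le L_\gamma(F)-L_\gamma^*(F)\le C|F|^{(d-1-\gamma)/d}+C\int_0^\infty\min\{\nu_t,t^{1-d}\}\,dt^\gamma .$$

Recall that $\gamma<d-1$. The bound $\nu_t\le|F|$ now gives (7). For $F=\mathcal U_n$, the bound $E\nu_t\le2dnt$ gives (5).

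*Add-one bound.* We may assume $n>2k$. Start from an optimal splitting of $\mathcal U_n$. Put the new point $x$ in a class containing at least $k+1$ of its $2k+1$ nearest neighbors, and mark it if another mark is needed. The weight increases by at most $Cr_{2k+1}(x,\mathcal U_n)^\gamma$, whose mean is $O(n^{-\gamma/d})$.

For the other direction we average over deletions, as in [4]. By exchangeability it suffices to prove

$$\sum_{x\in F}\big[L_\gamma(F\setminus\{x\})-L_\gamma(F)\big]\le C|F|^\alpha .$$

Fix an optimal graph. The ends of the edge between the classes, and the points of classes of size at most $k+27$, contribute $O(1)$ by (3). For any other $x$, in a class $S$, make three repairs after deleting it.

- Join its tree neighbors by a path. Summed over $x$, this costs at most $CT(S)$.
- Give each $y$ which had chosen $x$ its $k$ nearest remaining neighbors in $S$. This costs at most $Cr_{k+1}(y,S)^\gamma$, and each $y$ is affected by $k$ deletions.
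- Adjust the number of marks. At least half of $S$ is unmarked, so a new mark can be placed at cost at most $4|S|^{-1}\sum_yr_{k+1}(y,S)^\gamma$.

The total over $x\in S$ is at most $C|S|^\alpha$. □

## 3 Fluctuations of the Pure Graphs

For $|F|>k$ write $G_\pm=\bar G\pm D$, where

$$D(F)=\sum_{x\in F}\xi_x,\qquad \xi_x=\sum_ja_j\,r_j(x,F)^\gamma .$$

Limits will be stated for $\mathcal V_n=n^{1/d}\mathcal U_n$. For the estimates a dyadic scale is more convenient. Fix $\lambda_0\ge1$, to be chosen in Section 4.1. For large $n$ let $R$ be the power of two for which

$$\lambda=n/R^d\in[\lambda_0,2^d\lambda_0).$$

Let $\Lambda=[0,R]^d$, and let $\mathcal P$ be a Poisson process of intensity $\lambda$ on $\Lambda$. *Dyadic cubes* are the closed dyadic subcubes of $\Lambda$ of side at least one. Those of side one are *cells*. In Sections 3.1, 4.1 and 4.2 no constant depends on $M$ or $\varphi$.

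### 3.1 Cancellation of the Means

The boundary contributes a term of order $n^{1-1/d}$ to the mean of a nearest neighbor sum on $\mathcal V_n$, and this is larger than $\sqrt n$. Matching the leading constants of $G_+$ and $G_-$ is therefore not enough. The roots of (8) remove the contributions of the faces of every dimension.

For a dyadic cube $Q$ and $u>0$, define

$$\zeta(Q)=\sum_{x\in F\cap Q}\xi_x,\qquad \zeta_u(Q)=\sum_{x\in F\cap Q}\int_0^ub_{\deg_t(x)}\,dt^\gamma .$$

Since $\sum_{j>i}a_j=b_i$, these agree whenever every point in $Q$ has $k$ other points within distance $u$.

**Lemma 1** *Let $F=\mathcal P$ or $F=R\,\mathcal U_n$, with $n$ large. If $Q$ is a dyadic cube of side $\ell$ and $u\le\ell/2$, then $|E\zeta_u(Q)|\le C\ell^de^{-cu^d}$. Moreover $ED(\mathcal V_n)\to0$.*

*Proof:* We have

$$E\zeta_u(Q)=\lambda\int_0^u\int_Q\psi\big(\lambda\operatorname{vol}(B(x,t)\cap\Lambda)\big)\,dx\,dt^\gamma ,$$

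where, in the Poisson and binomial cases respectively,

$$\psi(v)=\sum_jb_j\frac{e^{-v}v^j}{j!},\qquad \psi(v)=1_{\{v\le n\}}\sum_jb_j\binom{n-1}j\Big(\frac vn\Big)^j\Big(1-\frac vn\Big)^{n-1-j}.$$

In both cases $|\psi(v)|\le Ce^{-v/4}$. The integral $\int_0^\infty v^{s-1}\psi(v)\,dv$ equals $\Gamma(s)q(s)$ in the first case and $n^s\Gamma(n)\Gamma(s)q(s)/\Gamma(n+s)$ in the second. As $q((\gamma+i)/d)=0$,

$$\int_0^\infty t^i\psi(vt^d)\,dt^\gamma=0\qquad(v>0,\ 0\le i\le d). \tag{13}$$

Fix $t\le\ell/2$. The $i$-th coordinate interval of $Q$ consists of $e_i\in\{0,1,2\}$ end pieces of length $t$ adjacent to $0$ or $R$, and a middle piece of length $\ell-e_it$. The number $e_i$ does not depend on $t$.

Consider a product of pieces whose end pieces lie in the coordinates $i\in I$. On this product $\operatorname{vol}(B(x,t)\cap\Lambda)=t^dv_I(y)$, where $y\in[0,1]^I$ lists the distances to the relevant faces divided by $t$. The function $v_I$ is independent of $t$ and bounded below by a positive constant. The product contributes

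$$t^{|I|}\prod_{i\notin I}(\ell-e_it)\int_{[0,1]^I}\psi\big(\lambda t^dv_I(y)\big)\,dy$$

to the inner integral. The prefactor is a polynomial in $t$ of degree at most $d$. By (13), this expression integrates to zero against $dt^\gamma$ over $(0,\infty)$. Its integral over $(u,\infty)$ is $O(\ell^de^{-cu^d})$, which proves the first claim.

For the second, take $Q=\Lambda$ and $u=R/2$. The variables $D(R\,\mathcal U_n)$ and $\zeta_{R/2}(\Lambda)$ are polynomially bounded in $n$, and they differ with probability $O(e^{-cn})$. □

### 3.2 Normal Limits and the Cost of the Marks

The next two lemmas are proved in Appendix A.

**Lemma 2** *The vector*

$$n^{-1/2}\big(G_+(\mathcal V_n)-EG_+(\mathcal V_n),\ G_-(\mathcal V_n)-EG_-(\mathcal V_n)\big)$$

*converges in law, together with its second moments, to a centered Gaussian vector $(Z_+,Z_-)$. Both $Z_+$ and $Z_+-Z_-$ have positive variance.*

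Put $\theta=(d+\gamma)/(2d+\gamma)$, so that $1/2<\theta<2/3$.

**Lemma 3** *There is $c_*>0$ such that, along any subsequence on which $i_n/n^\theta\to s\in[0,\infty]$, with integers $0\le i_n\le n$,*

$$n^{-1/2}\Phi_{i_n}(\mathcal V_n)\to c_*s^{1+\gamma/(2d)}\quad\text{in probability.}$$

## 4 Lower Bounds for Mixed Graphs

Let $F\subset\Lambda$, and call a splitting *mixed* if both classes have more than $k$ points. Write $\sigma_x=\pm1$ for $x\in F^\pm$. For a mixed splitting define $X=X_1+X_2$ by

$$X_1=\sum_{x\in F}\sum_{j\le k}\big[r_j(x,F^{\sigma_x})^\gamma-r_j(x,F)^\gamma\big],$$

$$X_2=T(F^+)+T(F^-)+\operatorname{dist}(F^+,F^-)^\gamma-T(F).$$

Every term of $X_1$ is nonnegative, and so is $X_2$. From (9) and $w_j^\pm\ge M/2$,

$$W\ge\bar G(F)+\sum_x\sigma_x\xi_x+\frac M2X+\Phi_{p(|F^-|)}(F^-). \tag{14}$$

We show that $X$ controls the size of the interface between the classes, and then that it controls the possible gain in $\sum\sigma_x\xi_x$.

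### 4.1 Size of the Interface

The *interface* is

$$\mathcal I=\{v\in\Lambda:\operatorname{dist}(v,F^+)=\operatorname{dist}(v,F^-)\}.$$

Let $n_j$ be the number of dyadic cubes of side $2^j$ meeting $\mathcal I$. The first estimate is deterministic. It says that the spanning tree charges for scattered pieces of interface.

**Lemma 4** *There are $\epsilon\in(0,1)$ and $C_1$, depending only on $d$, such that for large $n$ every mixed splitting satisfies*

$$n_j\le C_1\big(2^{-\epsilon j}(n_0+X_2)+1\big),\qquad \sum_jn_j\le C_1(n_0+X_2+\log n).$$

*Proof:* Put $\chi_t=K_t(F^+)+K_t(F^-)-K_t(F)$. This is zero for $t<\operatorname{dist}(F^+,F^-)$ and at least one otherwise. Hence by (10)

$$X_2=\int_0^\infty(\chi_t-1)_+\,dt^\gamma . \tag{15}$$

Let $\Pi(\rho)$ be the largest size of a subset of $\mathcal I$ with pairwise sup-norm distances at least $\rho$. Put $A=8d$. We claim that

$$\Pi(3A\rho)\le\tfrac12\Pi(\rho)+2+2X_2/\rho\qquad(\rho\ge1). \tag{16}$$

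This is trivial for $\rho>R/2$. Otherwise take a $3A\rho$-separated set $U\subset\mathcal I$ of largest size. For $u\in U$ consider the shell

$$\{v\in\Lambda:\rho\le|v-u|_\infty\le A\rho\}.$$

The shell is connected. Indeed, it retracts radially onto its inner faces. These are convex, there is at least one for each coordinate, and any two belonging to different coordinates intersect.

Call $u$ *isolated* if its shell misses $\mathcal I$, and let $I$ be the number of isolated points. Each other $u$ has a point of $\mathcal I$ in its shell. These pairs together form a $\rho$-separated set, so $2(|U|-I)\le\Pi(\rho)$.

Let $u$ be isolated. By connectedness its whole shell is strictly nearer to one class, say $F^+$. In particular the shell contains no point of $F^-$. Let $x\in F^+$ and $y\in F^-$ be nearest points of $F$ to $u$. Every point of the segment $[u,y]$ has $y$ as a nearest point of $F$, so this segment misses the shell. Therefore $|y-u|_\infty<\rho$ and $|x-y|\le2\sqrt d\,\rho$.

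Now let $2\sqrt d\,\rho\le t\le4\sqrt d\,\rho$. Since $t<(A-1)\rho$, the component of $y$ in the $t$-graph of $F^-$ stays in $\{|v-u|_\infty<\rho\}$. In the $t$-graph of $F$ it is joined to $x$. Different isolated points give different components. A component of $F$ made of $i\ge2$ single-class components contributes $i-1\ge i/2$ to $\chi_t$. Thus $\chi_t\ge I/2$ throughout this range of $t$, and (15) gives $I\le2+2X_2/\rho$. This proves (16).

Iteration yields $\Pi((3A)^i)\le2^{-i}(\Pi(1)+8X_2)+4$. Also $\Pi(1)\le2^dn_0$ and $n_j\le4^d\Pi(2^j)$. The first assertion follows with $\epsilon=1/\log_2(3A)$. Summing over the $O(\log n)$ scales gives the second. □

Next we bound the number of atypical cubes that an interface can visit. The argument is a dyadic version of the counting used for greedy lattice animals [22]. For a set $\mathcal S$ of dyadic cubes, let $\mathcal T(\mathcal S)$ be the set of dyadic cubes containing a member of $\mathcal S$. Put $\kappa=8d+1$, and let $\kappa Q$ denote the concentric dilation of $Q$.

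**Lemma 5** *Suppose that each dyadic cube $Q$ of a given side is selected according to $\mathcal P\cap\kappa Q$, with probability at most $e^{-h}$. Let $C_2=\kappa^d(2^d+2)$. With probability at least $1-e^{-\log^2n}$, every set $\mathcal S$ of selected cubes satisfies*

$$h|\mathcal S|\le C_2\big(|\mathcal T(\mathcal S)|+\log^2n\big). \tag{17}$$

*Proof:* A fixed set $\mathcal S$ contains at least $|\mathcal S|/\kappa^d$ cubes whose dilations have disjoint interiors. If it violates (17) and $|\mathcal T(\mathcal S)|=N$, then all its cubes are selected with probability at most $e^{-(2^d+2)N-\log^2n}$.

There are at most $2^{(2^d+1)N}$ such sets. To specify one, record at each node of $\mathcal T(\mathcal S)$ which children are present and whether the node belongs to $\mathcal S$. Now sum over $N\ge1$. □

Call a cell $z$ *good* if it contains a point of $F$ and $\kappa z$ contains at most $k$ points. Otherwise call it *bad*. Set $h_0=2C_2(C_1+1)$, which depends only on $d$. **We now fix $\lambda_0$, and then $k$,** so large that a cell is bad for $\mathcal P$ with probability at most $e^{-h_0}$.

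**Lemma 6** *Suppose that (17) holds with $h=h_0$ for all sets of bad cells. Then for every mixed splitting,*

$$n_j\le C\big(2^{-\epsilon j}X+\log^2n\big)\qquad(j\ge0). \tag{18}$$

*Proof:* Let a good cell meet $\mathcal I$ at $u$. There are $x\in F^+$ and $y\in F^-$ within distance $\sqrt d$ of $u$. Goodness gives $r_k(x,F)>3\sqrt d$, so $y$ is among the $k$ nearest neighbors of $x$. Since $F^+\subset F\setminus\{y\}$, the terms of $X_1$ belonging to $x$ sum to at least

$$r_{k+1}(x,F)^\gamma-|x-y|^\gamma\ge1 .$$

A point $x$ serves boundedly many cells. Hence at most $CX_1$ good cells meet $\mathcal I$.

By (17), Lemma 4 and the choice of $h_0$, at most $\frac12(n_0+X_2+\log^2n)$ bad cells meet $\mathcal I$. Therefore $n_0\le C(X+\log^2n)$. Substituting this in Lemma 4 gives (18). □

### 4.2 The Gain from Mixing

Call a dyadic cube $Q$ of side $\ell$ *regular* if

- it contains at most $\ell^{d+1}$ points of $F$;
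- each of these points has at least $k$ other points of $F$ within distance $\ell$;
- $|\zeta(Q)|\le\ell^{d-5/4}$.

Regularity is determined by $F\cap3Q$. Because $d\ge3$, the exponent $d-5/4$ lies strictly between the fluctuation exponent $d/2$ and the surface exponent $d-1$.

**Lemma 7** *There are $\eta>0$ and $j_0$ such that, for $F=\mathcal P$, a dyadic cube of side $\ell\ge2^{j_0}$ is irregular with probability at most $\exp(-\ell^\eta)$.*

The proof is in Appendix A. Put $\ell_0=(\log n)^{2/\eta}$, and let $\Omega_n$ be the event that

(a) inequality (17) holds with $h=h_0$ for all sets of bad cells;

(b) for each $j\ge j_0$, it holds with $h=2^{\eta j}$ for all sets of irregular cubes of side $2^j$;

(c) every dyadic cube of side greater than $\ell_0$ is regular.

By Lemmas 5 and 7, $\Omega_n$ fails for $\mathcal P$ with probability $O(ne^{-\log^2n})$. The event $|\mathcal P|=n$ has probability at least $cn^{-1/2}$. Conditioning on it shows that $\Omega_n$ fails for $R\,\mathcal U_n$ with probability $O(n^{-3})$.

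Given a mixed splitting, set $\tau(z)=0$ if the cell $z$ meets $\mathcal I$. Any other cell is everywhere nearer to one class, and we let $\tau(z)$ be the sign of that class. Let $\tau_Q$ be the average of $\tau$ over the cells of $Q$.

**Lemma 8** *There is a constant $C_3$ such that, for large $n$ and on $\Omega_n$, every mixed splitting satisfies*

$$\Big|\sum_x\sigma_x\xi_x-\tau_\Lambda D(F)\Big|\le C_3X+(\log n)^{C}.$$

*Proof:* Let $Q$ have side $\ell$, and let $n_0(Q)$ count its cells meeting $\mathcal I$. If $\tau$ differs on two adjacent cells, one of them meets $\mathcal I$. Join each ordered pair of cells of $Q$ by the path which adjusts the coordinates in order. A given adjacency is used by at most $2\ell^{d+1}$ paths, so

$$\ell^{-2d}\sum_{z,z'\subset Q}|\tau(z)-\tau(z')|\le C\ell^{1-d}n_0(Q). \tag{19}$$

Writing $\hat Q$ for the parent of $Q$, we deduce $|\tau_Q-\tau_{\hat Q}|\le C\ell^{1-d}n_0(\hat Q)$.

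Points in a cell with $\tau(z)\ne0$ have sign $\tau(z)$. Telescoping over the scales gives

$$\sum_x\sigma_x\xi_x-\tau_\Lambda D=\sum_{Q\ne\Lambda}(\tau_Q-\tau_{\hat Q})\,\zeta(Q)+\sum_{z:\,\tau(z)=0}\ \sum_{x\in F\cap z}\sigma_x\xi_x . \tag{20}$$

Call $Q$ *active* if its parent meets $\mathcal I$. Only active cubes and cells contribute to (20).

*Regular terms.* Regular cubes of side $\ell$ contribute at most $C\ell^{1-d}n_0\ell^{d-5/4}=C\ell^{-1/4}n_0$ to the first sum. This is summable over dyadic $\ell$. Regular cells contribute at most $n_0$ to the second sum. By (18), the total is at most $C(X+\log^2n)$.

*Irregular terms.* Each active irregular cube lies in a maximal irregular cube $Q$. This cube is active and has side $\ell\le\ell_0$. Its parent is regular, so

$$\sum_{x\in F\cap Q}|\xi_x|\le C\ell^{d+1+\gamma}\le C\ell^{2d}.$$

There are $1+\log_2\ell$ scales inside $Q$. All terms of (20) belonging to subcubes of $Q$ therefore total at most $C\ell^{2d+1}$.

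Let $\mathcal S_j$ be the set of active irregular cubes of side $2^j$. It remains to prove

$$|\mathcal S_j|\le C\big(2^{-(2d+2)j}X+\log^3n\big), \tag{21}$$

since multiplying by $2^{(2d+1)j}$ and summing over $2^j\le\ell_0$ then gives the lemma.

Put $B=\lceil(2d+2)/\epsilon\rceil$ and let $j\ge1$. The set $\mathcal T(\mathcal S_j)$ has at most $|\mathcal S_j|$ cubes of each side, and those of side greater than $2^j$ meet $\mathcal I$. By (18),

$$|\mathcal T(\mathcal S_j)|\le Bj|\mathcal S_j|+\sum_{i>Bj}n_i\le Bj|\mathcal S_j|+C\big(2^{-(2d+2)j}X+\log^3n\big).$$

Insert this in (b). For all $j$ beyond a constant we have $2^{\eta j}\ge C_2(Bj+1)$, and (21) follows. For the remaining $j$, use $|\mathcal S_j|\le2^dn_{j+1}$ and (18). □

### 4.3 Reduction to the Pure Graphs

The constant $C_3$ does not depend on $M$. **We now fix $M\ge\max\{2C_3+2,\ 2\max_j|a_j|\}$.** Thus $k$ and $M$ depend only on $d$ and $\gamma$. Put

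$$\delta_n=n^{-1/(5d)},\qquad p_n'=\lceil(1-\delta_n)\varphi(n)\rceil .$$

**Proposition 2** *Let $\varphi$ be admissible. With probability $1-O(n^{-3})$,*

$$\min\{G_+,\,G_-+\Phi_{p_n'}\}-\delta_n|D|-(\log n)^C\ \le\ L_\gamma\ \le\ \min\{G_+,\,G_-+\Phi_{p(n)}\}, \tag{22}$$

*where all functionals are evaluated at $\mathcal V_n$.*

*Proof:* The upper bound comes from the two splittings with an empty class. For the lower bound we may work with $F=R\,\mathcal U_n$, since this changes all weights by the same factor, which is bounded above and below. Assume $\Omega_n$. By (c), each cell contains at most $(2\ell_0)^{d+1}$ points, all $r_k(x,F)$ are at most $2\ell_0$, and $|D|\le R^{d-5/4}$.

Take an optimal splitting. We claim that for some sign $\sigma$,

$$|F^\sigma|\ge(1-\delta_n)n,\qquad W\ge G_\sigma(F)+\Phi_{p(|F^-|)}(F^-)-\delta_n|D|-(\log n)^C. \tag{23}$$

Suppose first that one class has at most $k$ points, and let $\sigma$ be the sign of the other. The tree terms in (9) total at least $MT(F)$. Neighbor distances in $F^\sigma$ are at least those in $F$. The points outside $F^\sigma$ account for at most $C\ell_0^\gamma$ of the neighbor sum in $G_\sigma(F)$. So (23) holds.

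Suppose next that the splitting is mixed. By (14), Lemma 8 and the choice of $M$,

$$W\ge\bar G+\tau_\Lambda D+X+\Phi_{p(|F^-|)}(F^-)-(\log n)^C. \tag{24}$$

Optimality gives $W\le\bar G+D$. Hence $X\le2|D|+(\log n)^C$, and (18) gives $n_0\le CR^{d-5/4}$.

By (19) with $Q=\Lambda$, the function $\tau$ takes a single value $\sigma$ outside at most $CR^{d-1/4}$ cells. This value is nonzero, since $\tau$ vanishes on only $n_0$ cells. As $R^{-1/4}$ has order $n^{-1/(4d)}$, for large $n$ we get $|\tau_\Lambda-\sigma|\le\delta_n$ and $|F^\sigma|\ge(1-\delta_n)n$. Now (24) implies (23).

If $\sigma=+$, discard the term $\Phi$ in (23). If $\sigma=-$, concavity gives $p(|F^-|)\ge p_n'$, and so that term is at least $\Phi_{p_n'}(F)$. □

## 5 Limit Laws

For $s\in[0,\infty]$ define

$$Y_s=\min\{Z_+,\ Z_-+c_*s^{1+\gamma/(2d)}\}.$$

In particular $Y_0=\min\{Z_+,Z_-\}$ and $Y_\infty=Z_+$.

**Proposition 3** *Let $d\ge3$, let $\gamma\in[1,d-1)$ be rational, let $k,M$ be as fixed above, and let $\varphi$ be admissible. Along any subsequence on which $\varphi(n)/n^\theta\to s\in[0,\infty]$,*

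$$\sqrt n\ \frac{L_\gamma(\mathcal U_n)-EL_\gamma(\mathcal U_n)}{n^\alpha}\ \longrightarrow\ Y_s-EY_s$$

*in law, with convergence of variances. Every $Y_s$ is nondegenerate, and $Y_s$ is normal if and only if $s=\infty$.*

*Proof:* By Lemma 1, $EG_+(\mathcal V_n)-EG_-(\mathcal V_n)\to0$. Apply Lemmas 2 and 3 to the two sides of (22). This gives

$$n^{-1/2}\big(L_\gamma(\mathcal V_n)-EG_+(\mathcal V_n)\big)\to Y_s\quad\text{in law}. \tag{25}$$

When (22) holds, $|L_\gamma-G_+|\le3|D|+(\log n)^C$. The variables $(G_+-EG_+)^2/n$ and $D^2/n$ are uniformly integrable, because they converge in law and their means converge to the means of the limits. On the exceptional event, which has probability $O(n^{-3})$, all weights are $O(n)$. So the squares of the variables in (25) are uniformly integrable, and the first two moments converge. Since $L_\gamma(\mathcal V_n)=n^{1-\alpha}L_\gamma(\mathcal U_n)$, the stated convergence follows.

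The variable $Y_\infty$ is nondegenerate and normal by Lemma 2. Let $s<\infty$, and put $t=c_*s^{1+\gamma/(2d)}$ and $Z=Z_+-Z_-$. Write $Z_+=\mu Z+Z'$ with $Z'$ independent of $Z$. Then

$$Y_s=Z'+\big[\mu Z-(Z-t)_+\big].$$

By Cramér's decomposition theorem, if a sum of two independent variables is normal or constant, then so is each summand. For $0\le\mu\le1$ the bracket is nonconstant and bounded above. For other $\mu$ it is a strictly monotone, piecewise linear function of $Z$ with two different slopes, so its density has a jump. In neither case is it normal or constant. □

Let $S_n=(L_\gamma(\mathcal U_n)-EL_\gamma(\mathcal U_n))/\sqrt{\operatorname{Var}L_\gamma(\mathcal U_n)}$ be the standardized weight.

**Corollary 1** *Let $d\ge3$ and let $\gamma\in[1,d-1)$ be rational. For each of the following behaviors there is a functional of the form (1) which exhibits it. In each case the graphs are connected spanning multigraphs of bounded edge multiplicity, the functional is continuous quasi-additive and satisfies (6) and (7), and $\operatorname{Var}(L_\gamma(\mathcal U_n)/n^\alpha)$ has exact order $1/n$.*

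*(i) $S_n$ converges in law to the standardization of $\min\{Z_+,Z_-\}$, which is not normal.*

*(ii) There are no constants $A_n>0$ and $B_n$ for which $(L_\gamma(\mathcal U_n)-B_n)/A_n$ has a nondegenerate limit law. The subsequential limits of $S_n$ are exactly the standardizations of the $Y_s$, $0\le s\le\infty$.*

*(iii) For a sequence $\varepsilon_n\to0$ given in advance, $S_n$ converges to the standard normal law, but its Kolmogorov distance from that law exceeds $\varepsilon_n$ for infinitely many $n$.*

*Proof:* The structural assertions are Proposition 1. Every subsequence has a further subsequence to which Proposition 3 applies, and this gives the order of the variance. It remains to choose $\varphi$.

(i) Take $\varphi\equiv0$.

(ii) Let $\varphi$ interpolate $u^{2/3}$ linearly between the nodes $0$ and $u_i=2^{4^i}$, $i\ge0$. This function is admissible. At the nodes, $\varphi(u_i)/u_i^\theta\to\infty$. At $n=u_i^2$,

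$$\varphi(n)\le u_i^{2/3}+n\,u_{i+1}^{-1/3}=2n^{1/3},$$

so $\varphi(n)/n^\theta\to0$ along these integers. Consecutive terms of the sequence $\varphi(n)/n^\theta$ have ratio tending to one. Hence every $s\in[0,\infty]$ is a limit point, and Proposition 3 identifies the subsequential limits.

If some normalization had a nondegenerate limit, the convergence of types theorem would make $Y_0$ and $Y_\infty$ affinely equivalent in law. This is impossible, since only $Y_\infty$ is normal.

(iii) Start with $\varphi_1(u)=\min\{u^{2/3},u^\theta\}$. Suppose that $\varphi_i$ is admissible and equals $iu^\theta$ for large $u$. By Proposition 3, the corresponding Kolmogorov distance is bounded away from zero for large $n$. Choose an integer $m_i>m_{i-1}$ so large that

- this distance at $n=m_i$ exceeds $\varepsilon_{m_i}$;
- $\varphi_i(u)=iu^\theta$ and $(i+1)u^\theta\le u^{2/3}$ for $u\ge m_i-1$.

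Let $\varphi_{i+1}=\varphi_i$ on $[0,m_i]$. Beyond $m_i$, let it be the minimum of $(i+1)u^\theta$ and the tangent to $\varphi_i$ at $m_i$. Then $\varphi_{i+1}$ is admissible, is at least $\varphi_i$, and equals $(i+1)u^\theta$ for large $u$.

The limit $\varphi$ is admissible and $\varphi(n)/n^\theta\to\infty$, so $S_n$ is asymptotically normal. On $m_i$ points the functionals defined by $\varphi$ and $\varphi_i$ coincide, which gives the lower bound. □

### 5.1 Discussion

1. Let $\beta_L=\lim EL_\gamma(\mathcal U_n)/n^\alpha$, which is positive because $L_\gamma\ge T$. The entropy estimator is $\hat H_\alpha=(1-\alpha)^{-1}\log(L_\gamma/(\beta_Ln^\alpha))$. By the delta method, after deterministic centering and multiplication by $\sqrt n$ it has the limits of Proposition 3 divided by $(1-\alpha)\beta_L$. So it too can have a non-normal limit, or none.

2. The failure occurs at the uniform density, the basic null hypothesis of a goodness of fit test. Assuming that the density is smooth and positive on the cube cannot remove it. Nor can a better variance bound, since the variance already has the parametric order.

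3. The argument needs $d/2<d-1$ and gives no planar example. This is consistent with the rounding of phase transitions by disorder in two dimensions [23] and with the planar results of [11].

4. Rationality of $\gamma$ is used only to make the multiplicities integers. If edges may carry positive real multipliers from a finite set, the same proof covers every $\gamma\in[1,d-1)$.

## 6 Conclusion

For $d\ge3$ and rational $1\le\gamma<d-1$, continuous quasi-additivity, the add-one bound and pointwise closeness do not imply a limit law for minimal multigraphs, even on uniform samples. When a normal limit does exist, they imply no rate of approach to it. A general weak convergence theorem therefore needs a further hypothesis, such as stabilization, which excludes competition between distinct near-optimal structures.

Our examples use parallel edges to match the two means. We do not know whether simple graphs can behave in the same way, and the examples do not decide the limit law of the traveling salesman tour or the minimal matching.

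## A Appendix

*Proof of Lemma 2:* We use Theorem 2.1 of Penrose and Yukich [8], specialized to cubes. Let $g$ be a translation invariant measurable functional of finite sets with the following properties.

1. *Strong stabilization.* For a unit intensity Poisson process $\mathcal H$ on $\mathbb R^d$, there are a.s. finite variables $\rho$ and $\Delta$ such that $g(S\cup\{0\})-g(S)=\Delta$ for every finite $S$ which agrees with $\mathcal H$ in $B(0,\rho)$.
2. *Bounded moments.* The fourth moment of $g(S\cup\{x\})-g(S)$ is uniformly bounded when $x$ lies in a cube of volume $n$ and $S$ is an i.i.d. uniform sample from that cube of size between $n/2$ and $3n/2$.
3. *Polynomial growth.* $|g(S)|\le C(\operatorname{diam}S+|S|)^C$.

The theorem states that $\operatorname{Var}g(\mathcal V_n)/n$ converges to a finite limit, and that $(g(\mathcal V_n)-Eg(\mathcal V_n))/\sqrt n$ converges to the centered normal law with this variance. The variance is positive if $\Delta$ is not a.s. constant.

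The three properties are preserved by linear combinations. We check them for $T$ and for $\sum_xr_j^\gamma$, $j\le k$. Polynomial growth is clear.

For the MST, the edges created and destroyed by inserting the origin are unaffected by changes outside an a.s. finite radius. This is due to Kesten and Lee [7]; see also conditions (2.28)–(2.29) in [9], which are established there for the MST. For the neighbor sums, cover $\mathbb R^d$ by finitely many cones with apex $0$ and angular diameter less than $\pi/3$. Choose $r$ so that each cone contains $k+1$ points of $\mathcal H$ in $B(0,r)$. No point outside this ball has $0$ among its $k$ nearest neighbors, and each point inside has $k$ neighbors within $2r$. So $\rho=3r$ suffices.

For the moments use (10). Inserting $x$ changes $K_t$ and $N_{j,t}$ by at most $C$. Suppose that every ball of radius $t/4$, centered in the part of the cube within $t$ of $x$, contains more than $k$ sample points. Then $x$ and all sample points within $t$ of it have degree at least $k$, and those sample points already lie in one component. In that case the counts do not change. A finite net shows that the supposition fails with probability at most $Ce^{-ct^d}$, for $t$ up to the diameter of the cube. Larger $t$ contribute nothing. Minkowski's inequality gives the fourth moment bound.

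The joint convergence now follows from the Cramér–Wold device.

For $g=G_+$ or $g=D$, the variable $\Delta$ is a finite sum $\sum c_e|e|^\gamma$ over pairs from $\mathcal H\cup\{0\}$, with integer coefficients. Fix coefficients which are not all zero. The sum is then a real analytic function on the connected set of configurations of distinct nonzero points. It is nonconstant: mixed derivatives in two different points isolate the pairs avoiding $0$, and the remaining terms depend on separate variables. Its level sets are therefore null. There are countably many choices of coefficients, so for any given real number, a.s. no nontrivial sum of this kind equals it.

It thus suffices that some coefficient of $\Delta$ be nonzero with positive probability. For $G_+$, the pair joining $0$ to its nearest neighbor always has a positive coefficient. For $D$, consider the event that $B(0,1)$ contains $d+1$ points, a fixed ball of radius $1/10$ centered at distance $2$ from $0$ contains $d+3$ points, and $B(0,3)$ contains no others. The $(d+2)$-th neighbor $y$ of $0$ then does not have $0$ among its own $d+2$ nearest neighbors. The pair $\{0,y\}$ has coefficient $a_{d+2}\ne0$. □

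*Proof of Lemma 3:* By monotonicity in $i$ it suffices to treat $0<s<\infty$. Let $c_1$ be half the volume of $\{(y,z)\in\mathbb R^{2d}:|y|^\gamma+|z|^\gamma\le1\}$. As $t\to0$ and $n\to\infty$, counting pairs around each point gives

$$E|A_t(\mathcal V_n)|=(1+o(1))\,c_1nt^{2d}.$$

Here points with three or more neighbors within $t$ contribute $O(nt^{3d})$, and the boundary layer is negligible.

Inserting a point changes $|A_t|$ by at most $C$, and changes it only if the new point has two others within $2t$. The Efron–Stein inequality gives $\operatorname{Var}|A_t|\le Cnt^{2d}$.

Define $t_n$ by $c_1nt_n^{2d}=i_n$. Then $|A_{vt_n}|/i_n\to v^{2d}$ in probability for each $v>0$. By (10),

$$\frac{\Phi_{i_n}}{i_nt_n^\gamma}=\int_0^\infty\Big(1-\frac{|A_{vt_n}|}{i_n}\Big)_+dv^\gamma\ \longrightarrow\ \int_0^1(1-v^{2d})\,dv^\gamma=\frac{2d}{2d+\gamma}$$

in probability. Indeed, the integrand is bounded by one, and it vanishes for all $v\ge2$ with probability tending to one. Finally,

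$$i_nt_n^\gamma/\sqrt n\to c_1^{-\gamma/(2d)}s^{1+\gamma/(2d)}$$

by the definition of $\theta$. □

*Proof of Lemma 7:* Let $\ell$ be large and put $u=\ell^{1/(16d)}$. Outside an event of probability $C\ell^de^{-cu}$, every cell of $Q$ contains at most $u$ points and every point in $Q$ has $k$ others within distance $u$. The first two conditions of regularity then hold, and $\zeta(Q)$ equals

$$\zeta'=\sum_{\text{cells }z\subset Q}\zeta_u(z)\,1_{\{|\mathcal P\cap z|\le u\}} .$$

By Lemma 1 and the Poisson tail bound, $|E\zeta'|\le C\ell^de^{-cu}\le1$.

Each summand is bounded by $Cu^{1+\gamma}\le Cu^d$ and depends only on the points within $u$ of its cell. The summands therefore split into $O(u^d)$ classes of independent variables, each with at most $\ell^d$ members. Hoeffding's inequality, applied to each class, gives

$$P\big(|\zeta'|>\ell^{d-5/4}\big)\le Cu^d\exp\big(-c\,\ell^{d-5/2}u^{-4d}\big)\le Cu^d\exp\big(-c\,\ell^{1/4}\big),$$

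since $d\ge3$. The lemma follows with $\eta=1/(20d)$. □

## References

[1] A. O. Hero, J. A. Costa and B. Ma, "Asymptotic relations between minimal graphs and α-entropy," technical report, University of Michigan, 2003.

[2] C. Redmond and J. E. Yukich, "Asymptotics for Euclidean functionals with power-weighted edges," *Stochastic Process. Appl.*, vol. 61, pp. 289–304, 1996.

[3] J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems*, Lecture Notes in Mathematics 1675, Springer, 1998.

[4] Y. Koo and S. Lee, "Rates of convergence of means of Euclidean functionals," *J. Theoret. Probab.*, vol. 20, pp. 821–841, 2007.

[5] D. Pál, B. Póczos and C. Szepesvári, "Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs," arXiv:1003.1954, 2010.

[6] P. J. Bickel and L. Breiman, "Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test," *Ann. Probab.*, vol. 11, pp. 185–214, 1983.

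[7] H. Kesten and S. Lee, "The central limit theorem for weighted minimal spanning trees on random points," *Ann. Appl. Probab.*, vol. 6, pp. 495–527, 1996.

[8] M. D. Penrose and J. E. Yukich, "Central limit theorems for some graphs in computational geometry," *Ann. Appl. Probab.*, vol. 11, pp. 1005–1041, 2001.

[9] M. D. Penrose, "Multivariate spatial central limit theorems with applications to percolation and spatial graphs," *Ann. Probab.*, vol. 33, pp. 1945–1991, 2005; arXiv:math/0410021.

[10] S. Chatterjee and S. Sen, "Minimal spanning trees and Stein's method," *Ann. Appl. Probab.*, vol. 27, pp. 1588–1645, 2017.

[11] Z.-Y. Su, "A boundary comparison method for Gaussian fluctuations in planar Euclidean optimization," arXiv:2611.31241, 2026.

[12] M. D. Penrose and A. R. Wade, "Limit theorems for random spatial drainage networks," *Adv. Appl. Probab.*, vol. 42, pp. 659–688, 2010.

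[13] N. Georgiou, Q. M. Tawhari and A. Wade, "Gaussian and non-Gaussian limits for the total edge-length of random directional nearest-neighbour graphs," arXiv:2610.40140, 2026.

[14] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, pp. 1399–1401, 1975.

[15] D. S. Fisher, J. Fröhlich and T. Spencer, "The Ising model in a random magnetic field," *J. Stat. Phys.*, vol. 34, pp. 863–870, 1984.

[16] J. Z. Imbrie, "The ground state of the three-dimensional random-field Ising model," *Comm. Math. Phys.*, vol. 98, pp. 145–176, 1985.

[17] C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, "Anomalous finite size corrections in random field models," arXiv:1406.6577, 2014.

[18] S. Chatterjee, "Central limit theorem for the free energy of the random field Ising model," *J. Stat. Phys.*, vol. 175, pp. 185–202, 2019.

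[19] K. Sricharan, D. Wei and A. O. Hero, "Ensemble estimators for multivariate entropy estimation," *IEEE Trans. Inform. Theory*, vol. 59, pp. 4374–4388, 2013.

[20] T. B. Berrett, R. J. Samworth and M. Yuan, "Efficient multivariate entropy estimation via k-nearest neighbour distances," *Ann. Statist.*, vol. 47, pp. 288–318, 2019.

[21] F. Avram and D. Bertsimas, "The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach," *Ann. Appl. Probab.*, vol. 2, pp. 113–130, 1992.

[22] J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten, "Greedy lattice animals I: upper bounds," *Ann. Appl. Probab.*, vol. 3, pp. 1151–1169, 1993.

[23] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Comm. Math. Phys.*, vol. 130, pp. 489–528, 1990.
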